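\documentclass{article}
\usepackage[a4paper,top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sspan}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rJ}{\mathrm{J}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\Pt}{\widetilde{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
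\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\ndof}{N_{\mathrm{dof}}}
\newcommand{\nptc}{N_{\mathrm{patch}}}

\begin{document}
\title{Dual spline complexes on conforming multi-patch domains\\
and a Maxwell scheme without mass matrix inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a single patch, the spline de Rham complexes of degrees $p$ and $p-1$ are in duality through the wedge product. This gives an explicit Maxwell scheme in which only metric-free Kronecker matrices are inverted. On multi-patch domains the duality is lost. We restore it on every conforming multi-patch Lipschitz domain, in any dimension and for any valence. We assume that the splines of degree $p\ge2$ are $C^1$ in each patch, with distinct and simple first and last interior knots. We prove that the complex of degree $p$ contains an explicit subcomplex of full approximation order which is dual to the complex of degree $p-1$. The pairing systems are solved exactly in $\mathcal{O}(p\ndof)$ operations, with a constant depending only on dimension and valence. On quasi-uniform meshes, and for fixed degree, the pairing is stable uniformly in the mesh size and in the number of patches. The resulting Maxwell scheme conserves energy and charge, and its eigenfrequencies are upper bounds for the exact ones on every mesh. The errors in the eigenfrequencies and in the energy norm are bounded by best approximation and data errors, with constants independent of the degree, the knots and the patch layout.
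\end{abstract}

\section{Introduction}\label{sec:intro}
We consider electromagnetic waves in a bounded Lipschitz domain $\Omega\subset\R^3$ with perfectly conducting boundary, over a time interval $[0,T]$. The electric and magnetic fields $\rE,\rH$ are differential 1-forms, and the flux densities $\rD,\rB$ are 2-forms. Given a current $\rJ$ and a charge $\rho$, they satisfy
\begin{equation}\label{eq:maxwell}
\partial_t\rD=\dd\rH-\rJ,\qquad \partial_t\rB=-\dd\rE,\qquad \dd\rD=\rho,\qquad \dd\rB=0 .
\end{equation}
The metric and the materials enter only through the Hodge star operators in
\begin{equation}\label{eq:hodge}
\rE=\star_{1/\epsilon}\rD,\qquad \rH=\star_{1/\mu}\rB .
\end{equation}
The permittivity $\epsilon$ and the permeability $\mu$ may be any bounded, measurable, symmetric and uniformly positive definite matrix fields.

In isogeometric analysis, differential forms are approximated with the spline complexes of \cite{BSV10,BRSV11}. On a single patch, the complex $X_{h,0}$ of degree $p$ with vanishing traces and the complex $\Xt_h$ of degree $p-1$ are dual to each other under the pairing $\int_\Omega u\wedge v$, see \cite{Hiemstra,Mortar,KV22}. Kapidani and V\'azquez \cite{KV23} derived from this two conservative schemes, in which \eqref{eq:maxwell} holds in strong form. The first one inverts mass matrices. The second one inverts only pairing matrices, which are Kronecker products whatever the geometry and the materials, so it needs no iterative solver.

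When patches are glued together the dimensions of the two complexes no longer match, and the second scheme is not defined. Kapidani, Loli, Sangalli, Tani and V\'azquez \cite{KLSTV} work with the first scheme on multi-patch domains, and solve the mass systems at each time step by preconditioned conjugate gradients, building on \cite{LST}. A weight-adjusted preconditioner for the single patch problem is analyzed in \cite{OB}. Other approaches give up conformity at the interfaces, either through numerical fluxes \cite{CE} or through broken spaces and conforming projections \cite{GHC}. A contribution to \cite{Waves} recovers square pairing matrices with numerical fluxes and a modified dual sequence. It reports suboptimal convergence for centered fluxes, and optimal convergence for upwind fluxes at high degree.

In this paper we extend the duality itself, and with it the second scheme, to conforming multi-patch domains. No new functions are needed. Under Assumptions~\ref{ass:knots} and~\ref{ass:conf} below, we prove that the conforming complexes used in \cite{KLSTV} satisfy
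\begin{equation}\label{eq:main}
X_{h,0}=Z_h\oplus N_h,\qquad Y_{h,0}\subset Z_h ,
\end{equation}
where $N_h$ is the annihilator of $\Xt_h$ and $Z_h$ is a subcomplex dual to $\Xt_h$ (Theorem~\ref{thm:dual}). Here $Y_{h,0}$ is the standard complex of degree $p$ with two knots removed from each knot vector, so $Z_h$ loses no order of approximation. The construction is metric-free and works in any dimension. It has the following properties.
\begin{itemize}
\item On quasi-uniform meshes the pairing is $L^2$-stable. The constant may depend on the degree, the valence and the shape of the patches, but not on the mesh size or the number of patches (Theorem~\ref{thm:stable}).
\item A pairing system is solved exactly by one single patch Kronecker solve on each patch and an interface correction of linear cost (Proposition~\ref{prop:solve}).
\item The Maxwell scheme is the Rayleigh--Ritz method for the inverse of the Maxwell operator. For all admissible knots and degrees, its eigenfrequencies bound the exact ones from above, and the errors in the eigenfrequencies and in the energy norm obey estimates with explicit constants (Theorems~\ref{thm:eig} and~\ref{thm:time}). For patchwise smooth fields the orders are $h^{2p-2}$ and $h^{p-1}$, respectively.
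\end{itemize}
The last item covers the single patch scheme too, where the evidence for the absence of spurious modes reported in \cite{KV22,KV23} is numerical.

Dual complexes on unstructured meshes go back to the lowest order construction of Buffa and Christiansen \cite{BC}. A higher order version for splines on multi-patch surfaces, aimed at Calder\'on preconditioning, is given in \cite{HEAA}. The closest work to ours is that of Campos Pinto, Hoffmann and Schnack \cite{CHS1,CHS2}. They build stable dual sequences for two-dimensional multi-patch splines of any valence, and describe the three-dimensional case as ongoing work. They also use a chain homotopy at the interfaces, and a univariate function with the orthogonality property of our $\chi_0$. Their dual functions are locally supported, and \cite{CHS2} allows nested interfaces; we obtain neither property. On the other hand, their dual functions serve to define commuting projections, whereas here both complexes must approximate fields to high order. Our argument also draws on the use of local complexes on stars \cite{FW} and on the nilpotent series of the homological perturbation lemma \cite{Crainic}.

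The paper is organized as follows. Section~\ref{sec:forms} introduces the spline spaces and the scheme. In Section~\ref{sec:dual} we construct the dual complex, prove its stability and discuss the computational cost. Section~\ref{sec:conv} contains the convergence analysis, and Section~\ref{sec:concl} the conclusions.

\section{Spline differential forms and the pairing formulation}\label{sec:forms}
Let $\Omega\subset\R^n$, $n\ge2$, be a bounded Lipschitz domain. As in \cite{AFW}, $H\Lambda^k$ is the space of $k$-forms in $L^2\Lambda^k(\Omega)$ with square integrable exterior derivative, and $H_0\Lambda^k$ is the subspace with vanishing trace. For forms of complementary degrees we set $\langle u,v\rangle:=\int_\Omega u\wedge v$, so that
\begin{equation}\label{eq:stokes}
\langle\dd u,v\rangle=(-1)^{k+1}\langle u,\dd v\rangle,\qquad u\in H_0\Lambda^k,\ v\in H\Lambda^{n-k-1}.
\end{equation}
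A pairing of finite-dimensional spaces is \emph{perfect} if its matrix is square and invertible. A space written without the superscript $k$ is the direct sum over all form degrees.

\subsection{Spline complexes}
\subsubsection{Single patch}
Fix $p\ge2$ and interior knots $0<\xi_1\le\dots\le\xi_\ell<1$.
\begin{assumption}\label{ass:knots}
Every interior knot has multiplicity at most $p-1$. Moreover $\ell\ge2$, and $\xi_1$ and $\xi_\ell$ are simple.
\end{assumption}
The first condition says that the splines of degree $p$ are $C^1$, which the single patch method already requires. The second holds for maximally smooth splines with at least three elements, and can always be enforced by inserting two knots.

For $q\in\{p-2,p-1,p\}$, let $S_q$ be the space of splines of degree $q$ on $(0,1)$ with these interior knots. Its dimension is $q+1+\ell$, and differentiation maps $S_p$ onto $S_{p-1}$ and $S_{p-1}$ onto $S_{p-2}$. For $q\ge p-1$, let $\mathring S_q$ be the subspace of functions vanishing at $0$ and $1$, and let $S_q^-$ be the subspace with interior knots $\xi_2,\dots,\xi_{\ell-1}$. On the cube $(0,1)^n$ we consider the tensor products of the univariate complexes
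\begin{equation}\label{eq:univ}
S_p\oplus S_{p-1}\dd x,\qquad S_{p-1}\oplus S_{p-2}\dd x,\qquad S_p^-\oplus S_{p-1}^-\dd x .
\end{equation}
The knots may differ between directions.

We will use two standard projections. Let $\Pi_1$ be the $L^2$-orthogonal projection onto a spline space of degree $q$ whose knot spans have length at most $h$, and let $\Pi_0v:=v(0)+\int_0^x\Pi_1v'$. Then $(\Pi_0v)'=\Pi_1v'$, and $\Pi_0v=v$ at both end points. Moreover,
\begin{equation}\label{eq:approx1d}
\|w-\Pi_1w\|\le(h/\pi)^r\|w^{(r)}\|\quad(0\le r\le q+1),\qquad
\|v-\Pi_0v\|\le(h/\pi)\|v'-\Pi_1v'\| .
\end{equation}
The first bound is proved in \cite{SMS} for maximal smoothness and arbitrary break points, and so holds for lower smoothness too. For the second, let $\varphi'=e:=v-\Pi_0v$ and note that $\|e\|^2=-(e',\varphi-\Pi_1\varphi)$.

\subsubsection{Multi-patch}
Let $\overline\Omega$ be the union of the closed patches $\overline\Omega_s=\mathbf F_s([0,1]^n)$, $s=1,\dots,\nptc$, with disjoint interiors, where each $\mathbf F_s$ is bi-Lipschitz and preserves the orientation. A \emph{face} is the image of a closed face of the cube, of any dimension from $0$ to $n$. A \emph{facet} is a face of dimension $n-1$. A face is \emph{interior} if it is not contained in $\partial\Omega$.
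\begin{assumption}\label{ass:conf}
Two distinct closed patches are disjoint or meet in a common face. On this face their parametrizations and knot vectors agree, up to permutations and reflections of the coordinates.
\end{assumption}
Assumptions~\ref{ass:knots} and~\ref{ass:conf} hold from now on. We write $h$ for the largest knot span, and $\nu$ for the \emph{valence}, the largest number of patches sharing a vertex.

The three tensor products from \eqref{eq:univ} define, through the pullback by $\mathbf F_s$, complexes $X_h(\Omega_s)$, $\Xt_h(\Omega_s)$ and $Y_h(\Omega_s)$. We denote by $X_{h,0}(\Omega_s)$ the forms of $X_h(\Omega_s)$ with vanishing trace on $\partial\Omega_s$, extended by zero. The conforming multi-patch spaces are
\[
X^k_{h,0}:=H_0\Lambda^k\cap\prod_sX^k_h(\Omega_s),\qquad
\Xt^k_h:=H\Lambda^k\cap\prod_s\Xt^k_h(\Omega_s),\qquad
Y^k_{h,0}:=H_0\Lambda^k\cap\prod_sY^k_h(\Omega_s).
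\]
Conformity means that the traces agree on interior facets and, for the spaces with subscript $0$, vanish on boundary facets \cite{BSV14}. As soon as there is an interface we have $\dim X^n_{h,0}>\dim\Xt^0_h$, so $X_{h,0}$ and $\Xt_h$ are not in duality.

We need one topological fact. The open star of a face $g$ is the union of the relative interiors of the faces containing $g$. It is contractible and open in $\overline\Omega$, hence a topological manifold with boundary. Its interior $O_g$ is the union of the relative interiors of the \emph{interior} faces containing $g$. By the collar theorem \cite{Brown}, a manifold is homotopy equivalent to its interior, so $O_g$ is a contractible open subset of $\R^n$. Removing the faces of codimension at least two does not disconnect $O_g$. Therefore the patches containing $g$ are connected through facets containing $g$.

\subsection{Formulation with pairing matrices}
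\begin{definition}
A subcomplex $Z_h\subset X_{h,0}$ is \emph{dual} to $\Xt_h$ if $\langle\cdot,\cdot\rangle$ is perfect on $Z_h^k\times\Xt_h^{n-k}$ for $k=0,\dots,n$.
\end{definition}
Such a subcomplex defines projections $P:L^2\Lambda^k\to Z_h^k$ and $\Pt:L^2\Lambda^{n-k}\to\Xt_h^{n-k}$ by
\begin{equation}\label{eq:P}
\langle Pu,v_h\rangle=\langle u,v_h\rangle\quad\forall v_h\in\Xt_h^{n-k},\qquad
\langle z_h,\Pt v\rangle=\langle z_h,v\rangle\quad\forall z_h\in Z_h^k .
\end{equation}
For $u\in H_0\Lambda^k$, two applications of \eqref{eq:stokes} give $\langle\dd Pu,v_h\rangle=\langle\dd u,v_h\rangle$, and the same argument applies to $\Pt$. Hence
\begin{equation}\label{eq:commute}
\dd P=P\dd\ \text{ on }H_0\Lambda^k,\qquad \dd\Pt=\Pt\dd\ \text{ on }H\Lambda^k .
\end{equation}

Let $n=3$. Given initial values and a current $\rJ_h(t)\in\Xt_h^2$, we look for $\rD_h(t)\in\Xt_h^2$ and $\rB_h(t)\in Z_h^2$ such that
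\begin{equation}\label{eq:scheme}
\partial_t\rD_h=\dd\rH_h-\rJ_h,\qquad\partial_t\rB_h=-\dd\rE_h,\qquad
\rE_h=P\star_{1/\epsilon}\rD_h,\qquad\rH_h=\Pt\star_{1/\mu}\rB_h .
\end{equation}
On a single patch, with $Z_h=X_{h,0}$, this is the second scheme of \cite{KV23}. By \eqref{eq:P}, each of $\rE_h$ and $\rH_h$ requires one product with a mass matrix and one solve with a pairing matrix. All four fields are conforming. Charge is conserved exactly, since $\partial_t\dd\rB_h=0$ and $\partial_t\dd\rD_h+\dd\rJ_h=0$.

\section{The dual complex}\label{sec:dual}
We first choose univariate boundary functions adapted to the pairing. They split $X_{h,0}$ into pieces attached to the faces, and on each piece the excess dimensions form a small exact sequence.

\subsection{Univariate splitting}
The $L^2$ product is perfect on $\mathring S_p\times S_{p-2}$. Indeed, the dimensions agree, and if $u\in\mathring S_p$ is orthogonal to $u''\in S_{p-2}$ then $u=0$. Hence there are unique $\chi_0,\chi_1\in S_p$ with
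\begin{equation}\label{eq:chi}
\chi_0(0)=\chi_1(1)=1,\qquad\chi_0(1)=\chi_1(0)=0,\qquad\chi_0,\chi_1\perp S_{p-2}.
\end{equation}
Set $\zeta_0:=-\chi_0'$ and $\zeta_1:=\chi_1'$. Integration by parts gives
\begin{equation}\label{eq:zeta}
(\zeta_a,w)=w(a)\qquad\forall w\in S_{p-1},\quad a=0,1 .
\end{equation}

\begin{lemma}\label{lem:split}
We have $S_{p-1}=S^-_{p-1}\oplus\sspan\{\zeta_0,\zeta_1\}$, and the $L^2$ product is perfect on $S^-_{p-1}\times\mathring S_{p-1}$.
\end{lemma}
\begin{proof}
Both $S^-_{p-1}$ and $\mathring S_{p-1}$ have codimension two in $S_{p-1}$. By \eqref{eq:zeta}, the orthogonal complement of $\mathring S_{p-1}$ is spanned by $\zeta_0,\zeta_1$. It is thus enough to show that any $w\in S^-_{p-1}$ orthogonal to $\mathring S_{p-1}$ vanishes.

Let $u\in S_p^-$ be the antiderivative of $w$ with zero mean. It is orthogonal to the constants and to the derivatives of $\mathring S_{p-1}$, hence to $S_{p-2}$. The function $\Phi(x):=\int_0^x(x-y)^{p-2}u(y)\,\dd y$ is a spline of degree $2p-1$ with interior knots $\xi_2,\dots,\xi_{\ell-1}$. Let $z_1\le\dots\le z_{\ell+2p-2}$ consist of $\xi_1,\dots,\xi_\ell$ and of $p-1$ copies of each end point. Since $u$ is orthogonal to the polynomials and truncated powers in $S_{p-2}$, the spline $\Phi$ vanishes at all the $z_i$, counted with multiplicity.

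We apply the Schoenberg--Whitney theorem with repeated nodes \cite{KZ,deBoor}. It states that Hermite interpolation at $z_1,\dots,z_{j+2p}$ by splines of degree $2p-1$ with interior knots $y_1,\dots,y_j$ is unisolvent if $z_i<y_i<z_{i+2p}$ for all $i$, provided that the node and knot multiplicities at each interior point add up to at most $2p$. Here $j=\ell-2$ and $y_i=\xi_{i+1}=z_{i+p}$. Both conditions hold because no point is repeated more than $p-1$ times. Therefore $\Phi=0$ and $w=0$.
\end{proof}

By Lemma~\ref{lem:split}, the first complex in \eqref{eq:univ} is the direct sum of vector spaces
\begin{equation}\label{eq:split}
S_p\oplus S_{p-1}\dd x=I\oplus W_0\oplus W_1,\qquad
I:=\mathring S_p\oplus S^-_{p-1}\dd x,\qquad W_a:=\sspan\{\chi_a,\dd\chi_a\}.
\end{equation}
The wedge pairing between $I$ and $\widetilde I:=\mathring S_{p-1}\oplus S_{p-2}\dd x$ is perfect. The spaces $W_a$ are invariant under $\dd$, but $I$ is not.

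\subsection{Decomposition by faces}
Let $g$ be a face of dimension $m$, with parametric coordinates $y\in[0,1]^m$. Let $I(g)$ and $\widetilde I(g)$ be the tensor products of the spaces $I$ and $\widetilde I$ in these $m$ directions; for a vertex both equal $\R$.

We call the faces of dimension $m+1$ containing $g$ its \emph{normal directions}. A patch $K\supset g$ contains $n-m$ of them. It has parametric coordinates $(y,t)$, with one coordinate $t_i\in[0,1]$, vanishing on $g$, for each normal direction $i\subset K$. We write $\chi(t_i)$ for the function $\chi_0$ of the knot vector in the variable $t_i$. By Assumption~\ref{ass:conf}, it is the same for all patches containing $i$. For a face $f\supset g$ we fix an order of its normal directions and define
\begin{equation}\label{eq:egf}
e_{g,f}:=\prod_{i\subset K,\ i\not\subset f}\chi(t_i)\ \bigwedge_{i\subset f}\dd\chi(t_i)\quad\text{on each patch }K\supset f,
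\end{equation}
and $e_{g,f}:=0$ on the other patches. Let
\[
C^j(g):=\sspan\{e_{g,f}:\ f\supset g\text{ interior},\ \dim f=m+j\},\qquad j=0,\dots,n-m .
\]

\begin{lemma}\label{lem:faces}
We have $X_{h,0}=\bigoplus_gX_g$, where $g$ runs over all faces and $X_g:=I(g)\wedge C(g)\simeq I(g)\otimes C(g)$.
\end{lemma}
\begin{proof}
By taking tensor products in \eqref{eq:split}, a spline form on a patch $K$ has a unique expansion
\[
\sum_{g\subset f\subset K}\alpha_{g,f,K}\wedge e_{g,f},\qquad\alpha_{g,f,K}\in I(g).
\]
In one variable, the trace at the end point $a$ maps $\chi_a$ to $1$ and annihilates $I$, $\dd\chi_a$ and $W_{1-a}$. Hence the trace on a facet $F\subset K$ annihilates the terms with $f\not\subset F$, and maps the others to the corresponding terms of the expansion on $F$. So a piecewise spline form lies in $X_{h,0}$ if and only if $\alpha_{g,f,K}=\alpha_{g,f,K'}$ whenever $K$ and $K'$ share a facet containing $f$, and $\alpha_{g,f,K}=0$ whenever a boundary facet of $K$ contains $f$. The patches containing $f$ are connected through facets containing $f$. The conditions thus say that $\alpha_{g,f,K}$ is independent of $K$, and vanishes if $f\subset\partial\Omega$.
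\end{proof}

The patchwise exterior derivative induces maps $\delta:C^j(g)\to C^{j+1}(g)$. By \eqref{eq:egf}, $\delta e_{g,f}=\sum\pm e_{g,f'}$, where $f'\supset f$ runs over the faces of the next dimension, and the sign is that of the permutation which moves the new normal direction to the first place. We also define
\[
\lambda_g(c):=\int_\Omega\dd y_1\wedge\dots\wedge\dd y_m\wedge c\quad\text{on }C^{n-m}(g),\qquad
\lambda_g:=0\quad\text{on }C^j(g),\ j<n-m .
\]
Note that $\lambda_g(e_{g,K})=\pm1$ for every patch $K\supset g$.

\begin{lemma}\label{lem:exact}
For every face $g$, interior or not, the following sequence is exact:
\[
0\longrightarrow C^0(g)\overset{\delta}{\longrightarrow}\cdots\overset{\delta}{\longrightarrow}C^{n-m}(g)\overset{\lambda_g}{\longrightarrow}\R\longrightarrow0 .
\]
\end{lemma}
\begin{proof}
Orient $f\supset g$ by $\dd y_1\wedge\dots\wedge\dd y_m\wedge\bigwedge_{i\subset f}\dd t_i$. The coefficients of $\delta$ are then the incidence numbers of the faces, up to the common factor $(-1)^{m+1}$. Thus $C(g)$ is the cellular cochain complex of the pair $(\overline\Omega,\overline\Omega\setminus O_g)$, shifted by $m$. Its $j$-th cohomology is the compactly supported cohomology $H_c^{m+j}(O_g)$, which equals $H_{n-m-j}(O_g)$ by Poincar\'e duality \cite[Theorem~3.35]{Hatcher}. Since $O_g$ is contractible, this is $\R$ for $j=n-m$ and zero otherwise.

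It remains to see that $\lambda_g\delta=0$, since $\lambda_g\ne0$. For $c\in C^{n-m-1}(g)$, the form $\dd y_1\wedge\dots\wedge\dd y_m\wedge c$ lies in $X_g\subset X_{h,0}$. The integral of its exterior derivative, which is $\pm\lambda_g(\delta c)$, therefore vanishes.
\end{proof}

Set $C_0(g):=\ker\lambda_g\subset C(g)$. These spaces describe the annihilator
\[
N_h^k:=\{u\in X^k_{h,0}:\ \langle u,v\rangle=0\ \ \forall v\in\Xt_h^{n-k}\},
\]
which is a subcomplex by \eqref{eq:stokes}.

\begin{lemma}\label{lem:N}
We have $N_h=\bigoplus_gI(g)\wedge C_0(g)$.
\end{lemma}
\begin{proof}
We compute $\int_K\alpha\wedge e_{g,f}\wedge v$ for $\alpha\in I(g)$, $v\in\Xt_h$ and $f\subset K$. If $f\ne K$, then $e_{g,f}$ has a factor $\chi(t_i)$ and does not contain $\dd t_i$. Only the terms of $v$ containing $\dd t_i$ contribute. They belong to $S_{p-2}$ as functions of $t_i$, so the integral vanishes by \eqref{eq:chi}. If $f=K$, only the terms of $v$ without any $\dd t_i$ contribute. They belong to $S_{p-1}$ in each $t_i$, and by \eqref{eq:zeta} they can be replaced by their values at $t=0$. The trace $\tr_gv$ is the same from all patches. Hence, for $u=\sum_gu_g\in X^k_{h,0}$,
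\begin{equation}\label{eq:pairing}
\langle u,v\rangle=\sum_g\pm\int_g\alpha_g\wedge\tr_gv,\qquad\alpha_g:=(\Id\otimes\lambda_g)u_g\in I(g),
\end{equation}
with signs depending only on $n$, $k$ and $\dim g$. If all $\alpha_g$ vanish, then $u\in N_h$.

Otherwise, choose $g$ of maximal dimension with $\alpha_g\ne0$, and $\beta\in\widetilde I(g)$ with $\int_g\alpha_g\wedge\beta\ne0$. Let $v:=\beta\prod_{i\subset K}(1-t_i)$ on the patches $K\supset g$, and $v:=0$ elsewhere. Its traces agree on the facets containing $g$, and vanish on every face not containing $g$. So $v\in\Xt_h$, and only the term of $g$ survives in \eqref{eq:pairing}. Therefore $u\notin N_h$.
\end{proof}

\subsection{Multi-patch duality}
Let $\delta^\top$ be the transpose of $\delta$ in the basis $\{e_{g,f}\}$, and let $L_g:=\delta\delta^\top+\delta^\top\delta$. The kernel of this symmetric matrix is $\ker\delta\cap\ker\delta^\top$. By Lemma~\ref{lem:exact}, the kernel is trivial in the degrees $j<n-m$, and in degree $n-m$ the range of $L_g$ is $\delta C^{n-m-1}(g)=\ker\lambda_g$. Thus $L_g$ has range $C_0(g)$, and its pseudoinverse $L_g^+$ maps into $C_0(g)$ and inverts $L_g$ there.

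\begin{definition}
We define operators $\kappa$, $\Gamma$ and $\Delta$ on $X_{h,0}$ by
\[
\kappa(\alpha\wedge c):=(-1)^{\deg\alpha}\alpha\wedge\delta^\top c,\qquad
\Gamma(\alpha\wedge c):=\alpha\wedge L_g^+c,\qquad
\Delta:=\dd\kappa+\kappa\dd,
\]
for $\alpha\in I(g)$ and $c\in C(g)$, and we set $Z_h:=\ker\Delta$.
\end{definition}
In parametric coordinates these objects depend only on the degree, the knots and the connectivity of the patches. The next theorem is our main result.

\begin{theorem}\label{thm:dual}
Under Assumptions~\ref{ass:knots} and~\ref{ass:conf}, the following statements hold.
\begin{enumerate}
\item[(i)] $Z_h$ is a subcomplex, $N_h$ is exact, and $X_{h,0}=Z_h\oplus N_h$. The projection onto $Z_h$ along $N_h$ is
\begin{equation}\label{eq:theta}
\Theta=(\Id-\Gamma\Delta)^n .
\end{equation}
\item[(ii)] $Y_{h,0}\subset Z_h$.
\item[(iii)] $Z_h$ is dual to $\Xt_h$.
\end{enumerate}
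\end{theorem}
\begin{proof}
(i) The operator $\Delta$ preserves the form degree and commutes with $\dd$, so $Z_h$ is a subcomplex. The range of $\delta^\top$ has no component of top degree, so $\kappa X_{h,0}\subset N_h$ by Lemma~\ref{lem:N}. Since $\dd N_h\subset N_h$, we obtain $\Delta X_{h,0}\subset N_h$. We show that $\Delta$ is bijective on $N_h$.

Let $\alpha\in I(g)$. By \eqref{eq:split}, $\dd\alpha$ is the sum of a form $\dd_I\alpha\in I(g)$ and of terms in which exactly one factor lies in $W_0$ or $W_1$. Hence
\[
\dd(\alpha\wedge c)=\dd_I\alpha\wedge c+(-1)^{\deg\alpha}\alpha\wedge\delta c+\tau(\alpha\wedge c),
\]
where the expansion of $\tau(\alpha\wedge c)$ on each patch involves only faces $g'\subset g$ with $\dim g'=\dim g-1$. The other three terms are conforming, so $\tau$ maps $X_g$ into the sum of these spaces $X_{g'}$. Because of the sign in its definition, $\kappa$ anticommutes with $\alpha\wedge c\mapsto\dd_I\alpha\wedge c$. Therefore
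\[
\Delta=\Delta_0+\Delta_1,\qquad\Delta_0(\alpha\wedge c)=\alpha\wedge L_gc,\qquad\Delta_1=\tau\kappa+\kappa\tau .
\]
By Lemma~\ref{lem:N}, $\Delta_0$ maps into $N_h$ and is bijective on $N_h$, with inverse $\Gamma$. So $\Delta_1=\Delta-\Delta_0$ also maps into $N_h$.

The operator $\Gamma\Delta_1$ lowers the dimension of the face by one. Moreover, $N_h$ has components only on faces of dimension $0,\dots,n-1$, because $C_0(K)=0$ for a patch $K$. Hence $(\Gamma\Delta_1)^n=0$ on $N_h$, and $\Delta=\Delta_0(\Id+\Gamma\Delta_1)$ is bijective on $N_h$. Together with $\Delta X_{h,0}\subset N_h$, this gives $X_{h,0}=Z_h\oplus N_h$. The operator $\Id-\Gamma\Delta$ is the identity on $Z_h$ and equals $-\Gamma\Delta_1$ on $N_h$, which proves \eqref{eq:theta}.

Finally, let $u\in N_h$ be closed, and write $u=\Delta w$ with $w\in N_h$. Then $\Delta\dd w=0$, so $\dd w=0$ and $u=\dd\kappa w$ with $\kappa w\in N_h$.

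(ii) In a form $u\in Y_{h,0}$ all univariate 1-form factors lie in $I$. Its expansion thus contains no $\dd\chi$, that is, it involves only the forms $e_{g,g}\in C^0(g)$. Hence $\kappa u=0$. Since $\dd u\in Y_{h,0}$, also $\kappa\dd u=0$.

(iii) Since $Z_h\cap N_h=0$, no nonzero element of $Z_h$ annihilates $\Xt_h$. Conversely, let $v\in\Xt_h^{n-k}$ be nonzero on $\Omega_s$. The pairing on $X^k_{h,0}(\Omega_s)\times\Xt_h^{n-k}(\Omega_s)$ is perfect, because on each component it is a tensor product of the $L^2$ pairings on $\mathring S_p\times S_{p-2}$ and $S_{p-1}\times S_{p-1}$. So there is $u\in X^k_{h,0}(\Omega_s)$ with $\langle\Theta u,v\rangle=\langle u,v\rangle\ne0$.
\end{proof}

\begin{remark}
The matrices $L_g$ do not depend on the mesh or on the degree. For an interior facet, $L_g=2\,\Id$ on $C_0(g)$. For an interior edge shared by $\nu_g$ patches in three dimensions, let $\mathbf C$ be the graph Laplacian of a cycle of length $\nu_g$. With cyclic orientations, $L_g$ equals $\nu_g$, $\mathbf C+\mathbf 1\mathbf 1^\top$ and $\mathbf C$ in the degrees $0$, $1$ and $2$. On a single patch $\kappa=0$ and $Z_h=X_{h,0}$.
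\end{remark}

\begin{remark}
For every $u\in N_h^1$, the pair $(\rE_h,\rH_h)=(u,0)$ is a stationary solution of the source-free continuous Galerkin formulation of \cite{KLSTV}, although in general $\dd u\ne0$. Passing from $X_{h,0}$ to $Z_h$ removes exactly these interface fields from the electric space.
\end{remark}

\subsection{Stability}
In this subsection only, we assume that all nonempty knot spans have length at least $h/\sigma$. The symbols $\lesssim$ and $\simeq$ hide constants with the dependence specified in each statement. We use the inverse inequalities $\|v'\|\le2\sqrt3\,p^2\sigma h^{-1}\|v\|$ and $\|v\|_{L^\infty}\le(p+1)(\sigma/h)^{1/2}\|v\|$ for continuous splines of degree at most $p$.

\begin{lemma}\label{lem:stable1d}
With constants depending only on $p$ and $\sigma$:
\begin{enumerate}
\item[(a)] $\|u\|\lesssim\|\Pi_1u\|$ for $u\in\mathring S_p$, where $\Pi_1$ is the orthogonal projection onto $S_{p-2}$;
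\item[(b)] $\|\chi_a\|\simeq h^{1/2}$ and $\|\zeta_a\|\simeq h^{-1/2}$;
\item[(c)] $\|\zeta\|\lesssim\|w+\zeta\|$ for $w\in S^-_{p-1}$ and $\zeta\in\sspan\{\zeta_0,\zeta_1\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\varphi'=u$, and let $\psi$ be the orthogonal projection of $\varphi$ onto $S_{p-1}$. By \eqref{eq:approx1d}, $\|\psi-\Pi_0\varphi\|\le\|\varphi-\Pi_0\varphi\|\le h\|u\|$. The inverse inequality then gives $\|\psi'\|\lesssim\|u\|$, and we conclude from
\[
\|u\|^2=-(u',\varphi)=-(u',\psi)=(\Pi_1u,\psi').
\]

(b) By \eqref{eq:zeta}, $\|\zeta_a\|=\sup_{w\in S_{p-1}}|w(a)|/\|w\|$. The inverse inequality gives the upper bound, and testing with the first or last B-spline gives $\|\zeta_a\|\ge h^{-1/2}$. Moreover $h\|\zeta_a\|\lesssim\|\chi_a\|=\|\chi_a-\Pi_1\chi_a\|\le h\|\zeta_a\|$.

(c) For $w\in S_{p-1}$, let $J_0(w)$ and $J_1(w)$ be $h^p$ times the jumps of $w^{(p-1)}$ at $\xi_1$ and $\xi_\ell$. Then $|J_a(w)|\lesssim h^{1/2}\|w\|$ and $S^-_{p-1}=\ker J_0\cap\ker J_1$. By (b), it suffices to bound the inverse of the $2\times2$ matrix $\mathbf J:=[J_a(\zeta_b)]$, which exists by Lemma~\ref{lem:split}.

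Let $b_1,\dots,b_M$, $M=p+\ell$, be the B-splines of $S_{p-1}$, and let $\mathbf G$ be their Gram matrix. The coefficients of $\zeta_0$ and $\zeta_1$ are the first and last columns of $\mathbf G^{-1}$. By the total positivity of B-splines \cite{deBoor} and the Cauchy--Binet formula, all minors of $\mathbf G$ are nonnegative. Hence $(-1)^{i+j}[\mathbf G^{-1}]_{ij}\ge0$.

Only $b_1,\dots,b_{p+1}$ have $\xi_1$ as a knot. By the divided difference formula, $J_0(b_j)$ is, up to a sign independent of $j$, a positive multiple of $\prod_t(\xi_1-t)^{-1}$, where $t$ runs over the other knots of $b_j$. Exactly $j-1$ of them exceed $\xi_1$, so these numbers alternate in sign. There is thus no cancellation in $J_0(\zeta_0)=\sum_jJ_0(b_j)[\mathbf G^{-1}]_{j1}$. Since $b_1=(1-x/\xi_1)_+^{p-1}$, we get
\[
|J_0(\zeta_0)|\ge|J_0(b_1)|\,[\mathbf G^{-1}]_{11}\ge h/[\mathbf G]_{11}\ge1,
\]
and by symmetry $|J_1(\zeta_1)|\ge1$.

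The matrix $\mathbf G$ is banded and its eigenvalues are $\simeq h$. By \cite{DMS}, $|[\mathbf G^{-1}]_{ij}|\lesssim h^{-1}\gamma^{|i-j|}$ with $\gamma=\gamma(p,\sigma)<1$. So the off-diagonal entries of $\mathbf J$ are $\lesssim\gamma^\ell$, and $\|\mathbf J^{-1}\|\le2$ for $\ell\ge\ell_0(p,\sigma)$. For $\ell<\ell_0$ there are finitely many patterns of multiplicities. For each of them the knots and $h$ range over a compact set, on which $\mathbf J$ is continuous and invertible.
\end{proof}

\begin{theorem}\label{thm:stable}
Let Assumptions~\ref{ass:knots} and~\ref{ass:conf} hold, and let all nonempty knot spans have length at least $h/\sigma$. Then $\Theta$, $P$ and $\Pt$ have $L^2$ norm at most $C$, and
\[
\inf_{z\in Z_h^k}\ \sup_{v\in\Xt_h^{n-k}}\frac{\langle z,v\rangle}{\|z\|\,\|v\|}\ge\frac1C,\qquad k=0,\dots,n .
\]
The constant $C$ depends only on $n$, $p$, $\sigma$, $\nu$ and the Lipschitz constants of the maps $\mathbf F_s^{\pm1}$.
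\end{theorem}
\begin{proof}
We may compute all norms in parametric coordinates. By Lemma~\ref{lem:stable1d}(b),(c) and the bound $|v(a)|\lesssim h^{-1/2}\|v\|$, the three projections associated with \eqref{eq:split} are bounded in $L^2$, and so are their tensor products. On a patch, the terms with the same $g$ and different $f$ are orthogonal, because they contain different differentials $\dd t_i$. Each face lies in at most $\nu$ patches. Hence
\[
\Big\|\sum_{g\subset f}\alpha_{g,f}\wedge e_{g,f}\Big\|^2\simeq\sum_{g\subset f}h^{\,n+\dim g-2\dim f}\,\|\alpha_{g,f}\|^2_{L^2(g)} .
\]
The matrices $\delta^\top$ and $L_g^+$ belong to a finite list determined by $n$ and $\nu$. The first lowers $\dim f$ by one, and the second preserves it. Therefore $\|\kappa\|\lesssim h$ and $\|\Gamma\|\lesssim1$. Since $\|\dd\|\lesssim h^{-1}$ on $X_{h,0}$, formula \eqref{eq:theta} gives $\|\Theta\|\lesssim1$.

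Let $P_su\in X_{h,0}(\Omega_s)$ have the same pairing as $u|_{\Omega_s}$ with every element of $\Xt_h(\Omega_s)$. On each component, $P_s$ is a tensor product of orthogonal projections onto $S_{p-1}$ and of projections onto $\mathring S_p$ along $S_{p-2}^\perp$. It is bounded by Lemma~\ref{lem:stable1d}(a). The form $\Theta\sum_sP_su$ lies in $Z_h$ and satisfies \eqref{eq:P}, so $P=\Theta\sum_sP_s$ is bounded. From $\langle Pu,v\rangle=\langle Pu,\Pt v\rangle=\langle u,\Pt v\rangle$ we get $\|\Pt\|=\|P\|$. The inf-sup bound follows by choosing $v=\Pt\star z$, with the Euclidean Hodge star.
\end{proof}

By \eqref{eq:commute}, $\Pt$ is in particular an $L^2$-bounded commuting projection onto the standard complex $\Xt_h$, in any dimension and for any valence.

\begin{remark}\label{rem:poly}
All the constants above are polynomial in $p$ and $\sigma$, except possibly the one in Lemma~\ref{lem:stable1d}(c). That one is bounded independently of $p$ if the end spans $h_0:=\xi_1$ and $h_1:=1-\xi_\ell$ satisfy $4ph_0\le\xi_2$ and $4ph_1\le1-\xi_{\ell-1}$. Indeed, let $\zeta=c_0\zeta_0+c_1\zeta_1$. Bessel's inequality for $b_1$ and $b_M$ gives $\|\zeta\|^2\ge(2p-1)\sum_ac_a^2/h_a$. Any $w\in S^-_{p-1}$ is a polynomial on $(0,\xi_2)$ and on $(\xi_{\ell-1},1)$, so $|w(a)|^2\le p\,\|w\|^2/(4h_a)$. By \eqref{eq:zeta}, $(\zeta,w)^2\le\frac{p}{4p-2}\|\zeta\|^2\|w\|^2\le\frac13\|\zeta\|^2\|w\|^2$. For such knots the constant of Theorem~\ref{thm:stable} grows at most polynomially in $p$ and $\sigma$.
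\end{remark}

\subsection{Computational complexity}
Let $\ndof:=\sum_s\dim X_h^0(\Omega_s)$. The dimensions of $X^k_{h,0}$ and $\Xt^k_h$ are comparable to $\ndof$, with factors depending only on $n$. No basis of $Z_h$ is needed, since its elements are stored by their B-spline coefficients in $X_{h,0}$.

\begin{algorithm}[ht]
\caption{Find $z\in Z_h^k$ with $\langle z,v\rangle=\phi(v)$ for all $v\in\Xt_h^{n-k}$}\label{alg:z}
\begin{algorithmic}[1]
\State Write $\phi(v)=\sum_s\phi_s(v|_{\Omega_s})$, for instance by assigning each degree of freedom to one patch.
\State On each patch, find $z_s\in X^k_{h,0}(\Omega_s)$ with $\langle z_s,v\rangle=\phi_s(v)$ for all $v\in\Xt_h^{n-k}(\Omega_s)$.
\State Compute $z=\Theta\sum_sz_s$.
\end{algorithmic}
\end{algorithm}
\begin{algorithm}[ht]
\caption{Given a functional $\psi$ on $X^k_{h,0}$, find $v\in\Xt_h^{n-k}$ with $\langle z,v\rangle=\psi(z)$ for all $z\in Z_h^k$}\label{alg:v}
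\begin{algorithmic}[1]
\State Compute $\psi\circ\Theta$, by applying the transpose of \eqref{eq:theta}.
\State On each patch, find $v_s\in\Xt_h^{n-k}(\Omega_s)$ with $\langle u,v_s\rangle=\psi(\Theta u)$ for all $u\in X^k_{h,0}(\Omega_s)$.
\State Set $v|_{\Omega_s}=v_s$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:solve}
Algorithms~\ref{alg:z} and~\ref{alg:v} return the exact solutions. After a setup involving only univariate matrices and the matrices $L_g$, each costs at most $C(n,\nu)\,p\,\ndof$ operations.
\end{proposition}
\begin{proof}
In Algorithm~\ref{alg:z} we have $\langle z,v\rangle=\sum_s\langle z_s,v\rangle=\phi(v)$, because $\Id-\Theta$ maps into $N_h$. The problem of Algorithm~\ref{alg:v} has a solution $v$ by Theorem~\ref{thm:dual}. It satisfies $\langle u,v\rangle=\langle\Theta u,v\rangle=\psi(\Theta u)$ for all $u\in X^k_{h,0}$, so $v|_{\Omega_s}=v_s$. In particular, the forms $v_s$ match at the interfaces.

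The local systems are those of the single patch method. On each component the matrix is a Kronecker product of matrices of bandwidth $\mathcal O(p)$, so the local solves cost $\mathcal O(p\ndof)$ operations in total. The operator $\Theta$ consists of $\mathcal O(n)$ applications of $\dd$, $\kappa$ and $\Gamma$. The matrix of $\dd$ has $\mathcal O(n)$ entries per row. The univariate projections onto $W_0$ and $W_1$ have rank one in each form degree, so the expansion of Lemma~\ref{lem:faces} is computed and summed in $\mathcal O(\ndof)$ operations. On its coefficients, $\kappa$ and $\Gamma$ act through matrices whose size depends only on $n$ and $\nu$. Hence $\Theta$ and its transpose cost $\mathcal O(\ndof)$ operations, uniformly in $p$.
\end{proof}

A leapfrog step for \eqref{eq:scheme} therefore costs one mass matrix product for each of $\rE_h$ and $\rH_h$, plus $\mathcal O(p\ndof)$ operations. This is the order of cost of one iteration of the solvers in \cite{KLSTV} with their block diagonal preconditioner.

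\section{Convergence analysis}\label{sec:conv}
Let $n=3$. The knots are only required to satisfy Assumptions~\ref{ass:knots} and~\ref{ass:conf}, so the meshes may be graded and anisotropic. We equip $\cL:=L^2\Lambda^2\times L^2\Lambda^2$ with the energy inner product
\[
(\sU,\widehat\sU):=\langle\star_{1/\epsilon}\widehat\rD,\rD\rangle+\langle\rB,\star_{1/\mu}\widehat\rB\rangle,\qquad
\sU=(\rD,\rB),\quad\widehat\sU=(\widehat\rD,\widehat\rB),
\]
and with the corresponding norm. The Maxwell operator and its discrete counterpart are
\[
\cA\sU:=(\dd\star_{1/\mu}\rB,\,-\dd\star_{1/\epsilon}\rD),\qquad
\cA_h\sU:=(\dd\Pt\star_{1/\mu}\rB,\,-\dd P\star_{1/\epsilon}\rD).
\]
The domain of $\cA$ is defined by $\star_{1/\mu}\rB\in H\Lambda^1$ and $\star_{1/\epsilon}\rD\in H_0\Lambda^1$, while $\cA_h$ is defined on all of $\cL$. Their ranges are
\[
\cH:=\dd H\Lambda^1\times\dd H_0\Lambda^1,\qquad\cH_h:=\dd\Xt_h^1\times\dd Z_h^1\subset\cH .
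\]
The operator $\cA$ is skew-adjoint. By the Maxwell compactness property \cite{Picard}, $\cH$ is closed and the restriction of $\cA$ to $\cH$ has a compact inverse $\cK:\cH\to\cH$. Let $Q$ be the orthogonal projection of $\cL$ onto $\cH_h$, and let $\cE_h(\sV):=\|\sV-Q\sV\|$ be the best approximation error.

\begin{lemma}\label{lem:ritz}
The operator $\cA_h$ is skew-adjoint, $\cA_h=\cA_hQ$, and the inverse of $\cA_h$ on $\cH_h$ is $Q\cK$.
\end{lemma}
\begin{proof}
Define $\rE_h,\rH_h$ from $\sU$ and $\widehat\rE_h,\widehat\rH_h$ from $\widehat\sU$ as in \eqref{eq:scheme}. By \eqref{eq:P} and \eqref{eq:stokes},
\[
(\cA_h\sU,\widehat\sU)=\langle\widehat\rE_h,\dd\rH_h\rangle-\langle\dd\rE_h,\widehat\rH_h\rangle
=\langle\dd\widehat\rE_h,\rH_h\rangle-\langle\dd\rE_h,\widehat\rH_h\rangle ,
\]
which is skew-symmetric. Hence $\ker\cA_h=\cH_h^\perp$ and $\cA_h=\cA_hQ$. By \eqref{eq:commute}, $\cA_h=(\Pt\times P)\cA$ on the domain of $\cA$. For $\sV\in\cH_h$ this gives $\cA_hQ\cK\sV=\cA_h\cK\sV=(\Pt\times P)\sV=\sV$.
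\end{proof}
In particular, the scheme \eqref{eq:scheme} conserves the energy when $\rJ_h=0$.

\subsection{Eigenfrequencies}
Let $\pm\mathrm i\omega_j$ and $\pm\mathrm i\omega_{j,h}$ be the nonzero eigenvalues of $\cA$ and $\cA_h$, with the positive frequencies listed in nondecreasing order and repeated by multiplicity. We set $\omega_{j,h}:=\infty$ for $j>\frac12\dim\cH_h$. After complexification, $\mathcal T:=\mathrm i\cK$ is self-adjoint. Let $\mathcal W_j$ be the span of orthonormal eigenvectors for its eigenvalues $1/\omega_1,\dots,1/\omega_j$.

\begin{theorem}\label{thm:eig}
Under Assumptions~\ref{ass:knots} and~\ref{ass:conf}, for every $j\ge1$,
\[
0\le\frac1{\omega_j}-\frac1{\omega_{j,h}}\le\frac{3}{\omega_1}\,\eta_j^2,\qquad
\eta_j:=\max_{\sV\in\mathcal W_j,\ \|\sV\|=1}\cE_h(\sV).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:ritz}, the finite $\omega_{j,h}$ are the reciprocals of the positive Ritz values of $\mathcal T$ on $\cH_h$. The first inequality follows from the Courant--Fischer theorem. For the second we may assume $3\eta_j^2<\omega_1/\omega_j$, since otherwise it is trivial. Then $\eta_j<1$ and $Q\mathcal W_j$ has dimension $j$. Let $\sV\in\mathcal W_j$ have norm one, and let $\sW:=\sV-Q\sV$. Since $\mathcal T\sV\in\mathcal W_j$ and $\|\mathcal T\|=1/\omega_1$,
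\[
(\mathcal TQ\sV,Q\sV)=(\mathcal T\sV,\sV)-2\operatorname{Re}\big((\Id-Q)\mathcal T\sV,\sW\big)+(\mathcal T\sW,\sW)
\ge\frac1{\omega_j}-\frac{3\eta_j^2}{\omega_1}>0 .
\]
As $\|Q\sV\|\le1$, the Courant--Fischer theorem gives the claim.
\end{proof}

\begin{remark}
On every mesh, the scheme has no more frequencies in an interval $(0,\omega]$ than the continuous problem. Applying the Rayleigh--Ritz method to a resolvent is the principle behind the eigenvalue enclosures of \cite{ZM}, used for Maxwell's equations in \cite{BBB}. Lemma~\ref{lem:ritz} shows that the explicit scheme \eqref{eq:scheme} is of this type. Its proof uses the conformity of both complexes.
\end{remark}

\subsection{Time-dependent problem}
Write \eqref{eq:maxwell}--\eqref{eq:hodge} as $\partial_t\sU=\cA\sU+\sF$, and \eqref{eq:scheme} as $\partial_t\sU_h=\cA_h\sU_h+\sF_h$, with $\sF=(-\rJ,0)$ and $\sF_h=(-\rJ_h,0)$. We compare the two through their inverse operators, in the manner of \cite{BB}.

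\begin{theorem}\label{thm:time}
Let Assumptions~\ref{ass:knots} and~\ref{ass:conf} hold. Let $\sF$ and $\sF_h$ be continuous in time, and let $\sU$ and $\sV:=\cA\sU=(\dd\rH,-\dd\rE)$ belong to $C^1([0,T];\cL)$. Then, for $0\le t\le T$,
\begin{align*}
\|\sU(t)-\sU_h(t)\|\le{}&\|\sU(0)-\sU_h(0)\|+\int_0^t\|\sF-\sF_h\|+\cE_h\Big(\int_0^t\sV\Big)\\
&+\frac1{\omega_1}\Big(\cE_h(\sV(0))+\cE_h(\sV(t))+\int_0^t\cE_h(\partial_t\sV)\Big).
\end{align*}
\end{theorem}
\begin{proof}
Let $\mathcal R:=Q\cK(\Id-Q)$ on $\cH$, so that $\|\mathcal R\sV\|\le\cE_h(\sV)/\omega_1$. Define
\[
\sW(t):=\sU(t)-(\Id-Q)\int_0^t\sV-\mathcal R\sV(t).
\]
Since $\cK\sV$ is the orthogonal projection of $\sU$ onto $\cH$, we have $Q\cK\sV=Q\sU$. Hence $Q\sW=Q\cK Q\sV$, and $\cA_h\sW=Q\sV$ by Lemma~\ref{lem:ritz}. On the other hand, $\partial_t\sW=\sF+Q\sV-\mathcal R\partial_t\sV$. Therefore
\[
\partial_t(\sW-\sU_h)=\cA_h(\sW-\sU_h)+\sF-\sF_h-\mathcal R\partial_t\sV .
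\]
As $\cA_h$ is skew-adjoint on $\cL$,
\[
\|\sW(t)-\sU_h(t)\|\le\|\sU(0)-\sU_h(0)-\mathcal R\sV(0)\|+\int_0^t\|\sF-\sF_h-\mathcal R\partial_t\sV\| .
\]
The claim follows from the definition of $\sW$ and the triangle inequality.
\end{proof}

\subsection{Convergence rates}
It remains to estimate $\cE_h$, and here we use the inclusion $Y_{h,0}\subset Z_h$. We say that a form is \emph{patchwise $H^r$} if all its pullbacks to the cube are in $H^r$. We write $|\cdot|_r^2$ for the sum of their squared $H^r$ seminorms.

\begin{proposition}\label{prop:rates}
(a) Let $1\le r\le p-1$ be an integer. Let $\rE\in H_0\Lambda^1$ and $\rH\in H\Lambda^1$ be patchwise $H^2$, with $\dd\rE$ and $\dd\rH$ patchwise $H^r$. Then
\[
\cE_h\big((\dd\rH,-\dd\rE)\big)\le Ch^r\big(|\dd\rH|_r+|\dd\rE|_r\big).
\]
Likewise, a patchwise $H^r$ pair $(\rD,\rB)\in H\Lambda^2\times H_0\Lambda^2$ has distance at most $Ch^r(|\rD|_r+|\rB|_r)$ from $\Xt_h^2\times Z_h^2$. The constant $C$ depends only on the bounds for $\epsilon$ and $\mu$ and on the Lipschitz constants of the maps $\mathbf F_s^{\pm1}$.

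(b) On a fixed multi-patch domain, $\cE_h(\sV)\to0$ for every $\sV\in\cH$, along any sequence of admissible discretizations with $\min(h,1/p)\to0$.
\end{proposition}
\begin{proof}
(a) On each patch let $\Pi$ be the tensor product of the projections $\Pi_0$ and $\Pi_1$ onto $\Xt_h(\Omega_s)$ or $Y_h(\Omega_s)$. A component of a $k$-form involves $\Pi_0$ in $3-k$ directions, so $\Pi$ is bounded on 1-forms in $H^2$ and on 2-forms in $H^1$. It commutes with $\dd$ and with the traces on facets. Hence $\Pi$ preserves conformity and the boundary condition. In particular $\Pi\rH\in\Xt_h^1$ and $\Pi\rE\in Y^1_{h,0}\subset Z_h^1$, so that $(\Pi\dd\rH,-\Pi\dd\rE)\in\cH_h$.

The knot spans of $S^-_{p-1}$ have length at most $3h<\pi h$. Thus \eqref{eq:approx1d} holds for both complexes with $h$ in place of $h/\pi$. Let $b$ be a component of a 2-form, say with $\Pi_0$ acting in the first direction. Since $\|\Pi_1\|=1$,
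\[
\|b-(\Pi_0\otimes\Pi_1\otimes\Pi_1)b\|\le\|b-(\Id\otimes\Pi_1\otimes\Pi_1)b\|+\|b-(\Pi_0\otimes\Id\otimes\Id)b\|
\le h^r\sum_{i=1}^3\|\partial_i^rb\| .
\]
Summing over components and patches proves both claims.

(b) The range of $\Pi_1$ contains the polynomials of degree $p-2$, so a Legendre expansion gives $\|w-\Pi_1w\|\le\|w'\|/p$. For $r=1$ we can therefore replace $h$ by $\min(h,1/p)$ in (a). It remains to show that patchwise $H^2$ forms are dense in $H_0\Lambda^1$ and in $H\Lambda^1$. To this end, consider $P$ and $\Pt$ for $p=4$ and simple uniform knots. Their ranges consist of patchwise $H^2$ forms. As the mesh is refined they stay bounded in $L^2$ by Theorem~\ref{thm:stable}, and their ranges approximate every form with smooth compactly supported pullbacks. So they converge strongly to the identity in $L^2$, and by \eqref{eq:commute} also in $H_0\Lambda^1$ and $H\Lambda^1$, respectively.
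\end{proof}

By part (b) and Theorem~\ref{thm:eig}, $\omega_{j,h}\to\omega_j$ for every $j$, under mesh refinement or degree elevation and without any regularity assumption. The eigenspaces converge as well, because $\cK$ is compact and hence $Q\cK Q\to\cK$ in norm.

Suppose now that the fields have the regularity in part (a). Then the eigenfrequency error is $\mathcal O(h^{2r})$. If also the time derivatives of the fields and the data have this regularity, and the discrete data are the orthogonal projections of the exact ones, the error in Theorem~\ref{thm:time} is $\mathcal O(h^r)$. The constants depend neither on $p$ nor on the knots. The largest value $r=p-1$ is the approximation order of $\Xt_h^2$.

\begin{remark}
On quasi-uniform meshes, Theorem~\ref{thm:stable} transfers the estimates to the 1-forms, since $\rE-\rE_h=(\rE-P\rE)+P\star_{1/\epsilon}(\rD-\rD_h)$, and similarly for $\rH$. With the inverse inequality it also gives $\|\cA_h\|\le C/h$. The leapfrog method is stable for $\Delta t\,\|\cA_h\|<2$, so the admissible time step is proportional to $h$. These constants may depend on $p$.
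\end{remark}

\section{Conclusions}\label{sec:concl}
We have shown that, under Assumptions~\ref{ass:knots} and~\ref{ass:conf}, the multi-patch spline complexes of consecutive degrees fail to be dual only because of an exact subcomplex attached to the interfaces. This subcomplex can be removed at linear cost, without using the metric and without losing approximation order. The result is a conforming and conservative Maxwell scheme with no mass matrix inversion, no numerical fluxes and no spurious frequencies. Its error estimates for the eigenfrequencies and in the energy norm are robust with respect to the degree and the knots.

The stability constant of the pairing, and with it the time step, is controlled only on quasi-uniform meshes, and we have not determined its sharp dependence on the degree (see Remark~\ref{rem:poly}). Non-matching interfaces and singular parametrizations are not covered. The results are theoretical, and a numerical comparison with the preconditioned solvers of \cite{KLSTV} remains to be done.

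\begin{thebibliography}{99}
\bibitem{BSV10} A.~Buffa, G.~Sangalli and R.~V\'azquez. Isogeometric analysis in electromagnetics: B-splines approximation. \emph{Comput. Methods Appl. Mech. Engrg.} 199 (2010), 1143--1152.
\bibitem{BRSV11} A.~Buffa, J.~Rivas, G.~Sangalli and R.~V\'azquez. Isogeometric discrete differential forms in three dimensions. \emph{SIAM J. Numer. Anal.} 49 (2011), 818--844.
\bibitem{Hiemstra} R.~R.~Hiemstra. \emph{Isogeometric mimetic methods}. Master's thesis, Delft University of Technology, 2011.
\bibitem{Mortar} A.~Buffa, J.~Corno, C.~de Falco, S.~Sch\"ops and R.~V\'azquez. Isogeometric mortar coupling for electromagnetic problems. \emph{SIAM J. Sci. Comput.} 42 (2020), B80--B104.
\bibitem{KV22} B.~Kapidani and R.~V\'azquez. High order geometric methods with splines: an analysis of discrete Hodge-star operators. \emph{SIAM J. Sci. Comput.} 44 (2022), A3673--A3699.
\bibitem{KV23} B.~Kapidani and R.~V\'azquez. High order geometric methods with splines: fast solution with explicit time-stepping for Maxwell equations. \emph{J. Comput. Phys.} 493 (2023). arXiv:2302.04979.
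\bibitem{KLSTV} B.~Kapidani, G.~Loli, G.~Sangalli, M.~Tani and R.~V\'azquez. Isogeometric multi-patch preconditioner for time-dependent electromagnetic problems. arXiv:2609.35636, 2026.
\bibitem{LST} G.~Loli, G.~Sangalli and M.~Tani. Easy and efficient preconditioning of the isogeometric mass matrix. \emph{Comput. Math. Appl.} 116 (2022), 245--264.
\bibitem{OB} J.~Owezarek and W.~Barham. Compatible weight-adjusted mass preconditioning. arXiv:2612.17006, 2026.
\bibitem{CE} J.~Chan and J.~A.~Evans. Multi-patch discontinuous Galerkin isogeometric analysis for wave propagation: explicit time-stepping and efficient mass matrix inversion. \emph{Comput. Methods Appl. Mech. Engrg.} 333 (2018), 22--54.
\bibitem{GHC} Y.~G\"u\c{c}l\"u, S.~Hadjout and M.~Campos Pinto. A broken FEEC framework for electromagnetic problems on mapped multipatch domains. \emph{J. Sci. Comput.} 97 (2023), 52.
\bibitem{Waves} L.-M.~Imbert-G\'erard, C.~Tsogka, D.~Appel\"o, T.~Hagstrom, Y.-M.~Law, S.~Prudhomme and B.~Yousefzadeh (eds.). \emph{Waves 2026 Book of Abstracts}. arXiv:2607.19425, 2026.
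\bibitem{BC} A.~Buffa and S.~H.~Christiansen. A dual finite element complex on the barycentric refinement. \emph{Math. Comp.} 76 (2007), 1743--1769.
\bibitem{HEAA} B.~Hofmann, T.~F.~Eibert, F.~P.~Andriulli and S.~B.~Adrian. An explicit higher-order dual basis for a multiplicatively Calder\'on preconditioned electric field integral equation. arXiv:2607.08848, 2026.
\bibitem{CHS1} M.~Campos Pinto, A.~Hoffmann and F.~Schnack. Local $L^2$ bounded commuting projections for multipatch spline finite elements through interface corrections. arXiv:2612.40761, 2026.
\bibitem{CHS2} M.~Campos Pinto, A.~Hoffmann and F.~Schnack. A dual correction approach to local $L^2$ bounded commuting projections and its application to multipatch spline finite elements. arXiv:2612.40747, 2026.
\bibitem{FW} R.~S.~Falk and R.~Winther. Local bounded cochain projections. \emph{Math. Comp.} 83 (2014), 2631--2656.
\bibitem{Crainic} M.~Crainic. On the perturbation lemma, and deformations. arXiv:math/0403266, 2004.
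\bibitem{AFW} D.~N.~Arnold, R.~S.~Falk and R.~Winther. Finite element exterior calculus, homological techniques, and applications. \emph{Acta Numer.} 15 (2006), 1--155.
\bibitem{SMS} E.~Sande, C.~Manni and H.~Speleers. Sharp error estimates for spline approximation: explicit constants, $n$-widths, and eigenfunction convergence. \emph{Math. Models Methods Appl. Sci.} 29 (2019), 1175--1205.
\bibitem{BSV14} A.~Buffa, G.~Sangalli and R.~V\'azquez. Isogeometric methods for computational electromagnetics: B-spline and T-spline discretizations. \emph{J. Comput. Phys.} 257 (2014), 1291--1320.
\bibitem{Brown} M.~Brown. Locally flat imbeddings of topological manifolds. \emph{Ann. of Math.} 75 (1962), 331--341.
\bibitem{KZ} S.~Karlin and Z.~Ziegler. Chebyshevian spline functions. \emph{SIAM J. Numer. Anal.} 3 (1966), 514--543.
\bibitem{deBoor} C.~de Boor. \emph{A Practical Guide to Splines}. Revised edition, Springer, 2001.
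\bibitem{Hatcher} A.~Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.
\bibitem{DMS} S.~Demko, W.~F.~Moss and P.~W.~Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.} 43 (1984), 491--499.
\bibitem{Picard} R.~Picard. An elementary proof for a compact imbedding result in generalized electromagnetic theory. \emph{Math. Z.} 187 (1984), 151--164.
\bibitem{ZM} S.~Zimmermann and U.~Mertins. Variational bounds to eigenvalues of self-adjoint eigenvalue problems with arbitrary spectrum. \emph{Z. Anal. Anwend.} 14 (1995), 327--345.
\bibitem{BBB} G.~R.~Barrenechea, L.~Boulton and N.~Boussa\"id. Finite element eigenvalue enclosures for the Maxwell operator. \emph{SIAM J. Sci. Comput.} 36 (2014), A2887--A2906.
\bibitem{BB} G.~A.~Baker and J.~H.~Bramble. Semidiscrete and single step fully discrete approximations for second order hyperbolic equations. \emph{RAIRO Anal. Num\'er.} 13 (1979), 75--100.
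\end{thebibliography}
\end{document}
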